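# First-Best Cost Sharing for Truck Platooning on Merging Routes with Private Waiting Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Trucks save fuel by driving in platoons, but some of them must wait for a platoon to form, and only the operator of a truck knows what waiting costs. We show that this private information need not cause any loss. We consider single-truck operators with known routes and ready times, arbitrary non-decreasing waiting costs, and size-limited platoons whose savings have diminishing returns. First, we prove that on laminar routes, which include routes that merge towards a common destination, there is a mechanism that is efficient, truthful in dominant strategies, individually rational and exactly budget balanced. It requires exact solutions of the scheduling problem. Second, we show that laminarity is also necessary for this to hold for all ready times, when savings per follower are constant and three-truck platoons are allowed. On a highway with entries and exits, no constant fraction of the savings can be guaranteed without subsidy. Third, we study stability on laminar routes, for platoons that are not re-formed en route. Every coalition can be given half of its stand-alone savings in polynomial time when waiting costs are known, and a quarter in expectation when they are private. No truthful, individually rational and efficient mechanism without subsidy guarantees any positive fraction.

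KEYWORDS: Platooning, Cost Sharing, Mechanism Design, Cooperative Game Theory.

## 1 Introduction

Road freight is carried by a large number of small firms. Truck platooning, in which trucks follow each other closely to reduce drag, will therefore deliver much of its value only if independent operators coordinate their departures. A platform can do this for them. It has to decide who waits for whom and how the resulting costs are shared.

Bouchery, Hezarkhani and Stauffer (2022) give a model of such a platform, in which trucks join a common path at different places and times and drive to a common destination. They observe that waiting costs differ between trucks and that operators could misreport them. Their platform therefore does not ask for these costs. It applies one nominal waiting penalty to everyone, and trucks that find it too low stay out. They also show that the core of the resulting game can be empty, and conclude that some compromise is unavoidable in cost sharing.

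The nominal penalty can lose all the savings (Example 1). There are good reasons to expect that any alternative also loses something. Trucks both supply and demand platooning opportunities, and efficient trade under private information typically needs a subsidy (Myerson and Satterthwaite, 1983). Impossibility theorems of this kind are known for the choice of a platoon leader, for carrier collaboration and for joint replenishment.

We show that platoon scheduling towards a common destination escapes this impossibility. Provided that ready times are known and that savings have diminishing returns, the platform can ask each truck for its whole waiting cost function and implement an optimal schedule. Honest reporting is a dominant strategy, no truck is worse off than alone, and the charges exactly cover the traveling costs.

The reason is that waiting runs in one direction. A truck can refuse to wait for later trucks, but its waiting cost cannot stop earlier trucks from waiting for it. When routes only merge, the savings of a platoon divide into one term per truck, and a truck that refuses to wait destroys at most its own term. The savings therefore suffice to pay every truck for revealing its costs. The same decomposition yields worst-case stability guarantees.

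## 2 Literature Review and Contributions

Three lines of work are relevant: the planning and sharing of platoons, incentive mechanisms in logistics, and the theory of efficient mechanisms.

Bhoopalam et al. (2018) survey platoon planning. Sun and Yin (2019) study stable sharing for trucks with a common trip. Bouchery et al. (2022) add heterogeneous starting times and locations, and give an allocation in the core of a game restricted to consecutive trucks. Chen et al. (2023) study approximate core allocations among carriers that coordinate departures. Bai et al. (2025) compute least-core allocations for two truck types at a single hub. These studies take the cost data as known. For general matching games, which cover two-truck platoons, Vazirani (2022) gives a tight 2/3-approximate core.

With private costs, the results are mostly negative. Sun and Yin (2021) prove that efficiency, incentive compatibility, individual rationality and budget balance are incompatible in the selection of a platoon leader. Gansterer et al. (2019) reach the same conclusion for request exchanges among carriers, and Güler et al. (2017) for joint replenishment with stationary demand. The closest positive result that we know of is due to Amin et al. (2021). They obtain a strategyproof carpooling equilibrium with tolls on series-parallel networks with one origin and one destination. Their riders choose routes and do not wait for each other.

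Our mechanism belongs to the family of Vickrey (1961), Clarke (1971) and Groves (1973). Whether that family can avoid a deficit depends on the rents owed to the participants (Makowski and Mezzetti, 1994; Williams, 1999). Special environments in which efficiency and budget balance can be combined include partnership dissolution (Cramton et al., 1987) and sequencing (Suijs, 1996). Giving the surplus to an agent whose report is ignored is also a known device (Green and Laffont, 1979; Faltings, 2005). What we add is the inequality showing that the rents in platooning never exceed the savings.

We make three contributions. First, we prove that all four properties can be achieved on laminar routes under diminishing returns (Theorem 1). We extend this to the exact model of Bouchery et al., in which large platoons are re-formed en route, for both cost functions that they calibrate (Theorem 2). Second, we identify the role of the routes (Theorems 3 and 4). Third, for platoons that are not re-formed, we give constant-factor stability guarantees in terms of savings, and we determine the trade-off between efficiency and stability of truthful mechanisms up to a logarithmic factor (Theorems 5–7).

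## 3 Model Formulation

Let $N=\{1,\dots,n\}$ be a set of trucks, each controlled by its own operator. The road network consists of segments $e$ of length $\ell_e>0$. Truck $i$ follows a fixed non-empty route $R_i$ of length $d_i$, at a common speed and without stopping. For $S\subseteq N$, let $S_e$ be the set of trucks of $S$ that use $e$.

Truck $i$ has an earliest time $t_i$, and we number the trucks so that $t_1\le\dots\le t_n$. Times are measured so that trucks scheduled at the same time are together on every segment that they share. With a common destination, they are arrival times. On a one-way highway, they are the times at which the trucks would pass its end. The platform knows the routes and the earliest times.

**Definition 1 (Platoon).** *A platoon is a non-empty set $S\subseteq N$ with $|S_e|\le L$ for all $e$. It is scheduled at time $t_S=\max_{i\in S}t_i$. A schedule is a partition of $N$ into platoons.*

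**Traveling costs.** If $k$ trucks drive together, they pay $f_k$ per unit of distance and save $g_k=kf_1-f_k$. Thus $g_0=g_1=0$, and the gross savings of $S$ are
$$G(S)=\sum_e \ell_e\, g_{|S_e|}.$$
Let $\gamma_k=g_k-g_{k-1}$. For $k\ge2$, let $s_k=g_k/(k-1)$ be the saving per follower.

**Assumption 1 (Diminishing returns).** $\gamma_2\ge\gamma_3\ge\dots\ge\gamma_L\ge0$.

Since $s_k$ is the average of $\gamma_2,\dots,\gamma_k$, it is then non-negative and non-increasing. The assumption holds when each follower saves a fixed amount. It also holds for both functions in Table 2 of Bouchery et al. (2022).

**Waiting costs.** A delay $x$ costs truck $i$ an amount $w_i(x)$, where $w_i$ is any non-decreasing function with $w_i(0)=0$. Only truck $i$ knows $w_i$. We call $w_i$ *linear with rate $p_i\ge0$* if $w_i(x)=p_ix$. The net savings of a platoon are
$$V(S)=G(S)-\sum_{i\in S}w_i(t_S-t_i),$$
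and those of a schedule are the sum over its platoons. Let $W$ be the largest net savings of a schedule. Let $W^i$ be the largest net savings of a schedule in which truck $i$ does not wait. Note that $W^i$ does not depend on $w_i$.

**Definition 2 (Laminar routes).** *The routes are laminar if any two of the sets $N_e$ are disjoint or nested.*

Routes to a common destination are laminar if they stay together once they have met. This covers the common path of Bouchery et al. and any tree of roads leading to a port or depot. Routes that fan out from a common origin without meeting again are also laminar.

### 3.1 Mechanisms

A mechanism collects a reported waiting cost function from each truck, chooses a schedule, pays all traveling costs and charges each truck. The *gain* of truck $i$ is its stand-alone cost $f_1d_i$, minus its charge, minus its true waiting cost. The mechanism is

- *efficient* if truthful reports lead to net savings $W$;
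- *truthful* if reporting $w_i$ maximizes the gain of $i$, whatever the others report;
- *individually rational* if a truck that reports truthfully has a non-negative gain;
- *without deficit* if the charges are at least the traveling costs, and *budget balanced* if they are equal.

Without a deficit, the gains sum to at most the net savings of the schedule. Our negative results allow randomized mechanisms and require these properties only in expectation.

**Example 1.** Two trucks have the same route, $t_1=0$, $t_2=1$, and would save $1$ together. Their waiting rates are $0$ and $2$, so $W=1$. Suppose that a truck joins only if the nominal penalty $p$ covers its rate. If $p<2$, truck 2 stays out. If $p\ge2$, the platform finds the platoon too costly. Every nominal penalty saves nothing. △

### 3.2 A useful decomposition

Fix a platoon $S$ on laminar routes. For $i\in S$, let
$$B_i=\{e\in R_i:\ \max S_e>i\}$$
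be the segments on which $i$ is accompanied by a later truck. If $B_i=\emptyset$, we call $i$ a *root*. Otherwise the sets $S_e$, $e\in B_i$, are nested. We then let $\pi(i)$ be the largest element of the smallest of these sets, and call $(i,\pi(i))$ the *link* of $i$. Define
$$\kappa_i=\sum_{e\in B_i}\ell_e\,s_{|S_e|},\qquad u_i=\kappa_i-w_i(t_S-t_i).$$
Roots have $\kappa_i=0$ and $u_i\le0$.

**Lemma 1.** *Suppose that the routes are laminar and that $s_k$ is non-negative and non-increasing for $2\le k\le\max_e|S_e|$.*

*(a) Every non-root $i$ has $\pi(i)>i$ and $B_i=R_i\cap R_{\pi(i)}$. Moreover, $\sum_{i\in S}\kappa_i=G(S)$ and $\sum_{i\in S}u_i=V(S)$.*

*(b) Keep only the links of a set $X$ of non-roots. The connected components partition $S$ into platoons in which no truck outside $X$ waits. On each segment $e$ with $|S_e|\ge2$, they save at least $s_{|S_e|}\,|\{i\in X:e\in B_i\}|$ per unit of distance. Their total net savings are at least $\sum_{i\in X}u_i$.*

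The proofs are collected in Appendix A.

**Example 2.** Three trucks drive to the end of a common path, with $t_1<t_2<t_3$, $(d_1,d_2,d_3)=(3,2,1)$ and $g_k=k-1$. Together they save $3$. Removing truck 1 or truck 2 loses $2$, so these marginal contributions sum to more than the savings. However, if truck 2 refuses to wait, truck 1 can leave with it, and the loss is only $1$. The links are $(1,2)$ and $(2,3)$, with $\kappa_1=2$ and $\kappa_2=1$. △

## 4 Truthful Cost Sharing

### 4.1 A first-best mechanism

Let $\rho_i=W-W^i\ge0$ be the value to the system of the willingness of truck $i$ to wait. The *waiting-rent mechanism* works as follows, with all quantities computed from the reports.

1. Choose an optimal schedule, breaking ties by a fixed order on schedules. Let $D_i$ be the delay of truck $i$.
2. Charge each truck $i<n$ the amount $f_1d_i-w_i(D_i)-\rho_i$.
3. Charge truck $n$ the amount $f_1d_n-\big(W-\sum_{i<n}\rho_i\big)$.

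The difficulty is to show that the remainder in step 3 is non-negative. We say that a platoon $S$ is *cheap to split* if there are numbers $\kappa_i$, $i\in S$, with $\sum_i\kappa_i\le G(S)$ and the following property. For each $i\in S$, some partition of $S$ into platoons lets $i$ leave without waiting and has gross savings at least $G(S)-\kappa_i$.

**Lemma 2.** *If every platoon is cheap to split, then $\sum_{i\in N}\rho_i\le W$ for all waiting cost functions. In that case the waiting-rent mechanism is efficient, truthful, individually rational and budget balanced.*

Lemma 1 supplies the required numbers, which gives our main result.

**Theorem 1.** *On laminar routes and under Assumption 1, the waiting-rent mechanism is efficient, truthful, individually rational and budget balanced. This holds for all earliest times, all size limits and all non-decreasing waiting cost functions.*

The mechanism is deterministic and needs no probabilistic information about the trucks. Truck $n$ can receive the remainder because it never waits, so its report affects nothing. A commercial platform can keep the remainder instead, and then runs no deficit.

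The mechanism solves at most $n$ scheduling problems exactly. For $L=2$ these are maximum-weight matching problems. We make no claim of polynomial running time in general.

### 4.2 Re-forming platoons along a common path

Bouchery et al. (2022, Section 3.1) allow more than $L$ trucks to travel at the same time. Such a group is divided optimally into subplatoons of at most $L$ trucks, and the division is revised whenever a truck joins. This amounts to removing the size limit and replacing $g_k$ by
$$\hat g_k=\max\Big\{\sum_j g_{k_j}:\ \sum_jk_j=k,\ 1\le k_j\le L\Big\}.$$
The function $\hat g$ generally violates Assumption 1, so a further argument is needed.

**Theorem 2.** *Suppose that all trucks drive to the end of a common path, and that $g_k=bk-c$ for $2\le k\le L$, where $0\le c\le b$. With platoons of any size and savings $\hat g$, the waiting-rent mechanism is efficient, truthful, individually rational and budget balanced.*

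The two cost functions of Bouchery et al. have $(b,c)=(0.144,\,0.042)$ and $(b,c)=(0.0456,\,0.0186)$. Theorem 2 therefore covers the cost settings of all their numerical experiments, with the nominal penalty replaced by the true waiting costs.

### 4.3 The role of the routes

The rents $\rho_i$ cannot be reduced. This follows from the standard envelope argument (Holmström, 1979; Myerson, 1981).

**Lemma 3.** *Fix the reports of the other trucks and let truck $i$ have a linear waiting cost with rate $p$. In a truthful mechanism, its expected gain $U_i$ and expected delay $D_i$ satisfy*
$$U_i(p)-U_i(p')=\int_p^{p'}D_i(\zeta)\,d\zeta\qquad(p\le p').$$
*If the mechanism is also efficient and individually rational, then $U_i\ge\rho_i$.*

This leads to an exact characterization for the usual cost structure, in which every follower saves the same amount.

**Theorem 3.** *Let $g_k=\gamma(k-1)$ for $1\le k\le L$, with $\gamma>0$ and $L\ge3$, and fix the routes. An efficient, truthful and individually rational mechanism without deficit exists for all earliest times if and only if the routes are laminar. The impossibility already holds for linear waiting costs.*

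Some restriction on the savings is needed as well.

**Example 3.** Three trucks have the same route of length 1, distinct earliest times and zero waiting rates. Suppose that $g_3>2g_2\ge0$. Then $W=g_3$ and $W^1=W^2=g_2$, so $\rho_1+\rho_2>W$. By Lemma 3, every efficient, truthful and individually rational mechanism runs a deficit. △

Without laminarity, the loss can be almost total. A long-distance truck that accompanies many short trips in succession acts as a public good, and the argument of Mailath and Postlewaite (1990) applies.

**Theorem 4.** *Let $L\ge2$ and $g_2>0$. For every $m\ge1$ there is a one-way highway with entries and exits, carrying $m+2$ trucks with independent random waiting rates, with the following property. Every truthful and individually rational mechanism without deficit obtains at most a fraction $144/m$ of the expected optimal net savings.*

## 5 Cooperative Platooning Games and Stability

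This section uses Definition 1, so platoons are not re-formed. On a common path, re-forming brings nothing when $L=2$, when $L\ge n$, or when all followers save the same amount (see the remark in Appendix A.3). In these cases the results apply to the model of Bouchery et al. as it stands.

For a coalition $C\subseteq N$, let $v(C)$ be the largest net savings of a partition of $C$ into platoons. Gains $(x_i)_{i\in N}$ are *$\alpha$-stable* if
$$\sum_{i\in C}x_i\ge\alpha\,v(C)\qquad\text{for all }C\subseteq N.$$
The core corresponds to $\alpha=1$. We measure stability by savings because they are only a few percent of total cost, so a small relative error in cost can erase them. For instance, in Example 1 of Bouchery et al., their ZIO allocation gives no gain to a pair of trucks that can save $1/3$.

### 5.1 The approximate core

**Theorem 5.** *Suppose that the routes are laminar, Assumption 1 holds and the waiting costs are known. In polynomial time, one can compute a schedule and $1/2$-stable gains that sum to its net savings. Given an optimal schedule, the gains can be made to sum to $W$. No factor above $2/3$ can be guaranteed.*

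Here the input is rational and lists the values $w_i(t_j-t_i)$. The running time is polynomial also when $L$ is part of the input. The proof applies the rounding of Kleinberg and Tardos (2002) to the links of Lemma 1.

### 5.2 A truthful and stable mechanism

To obtain stability with private costs, we divide the trucks at random into sellers and buyers. A similar division is used for online matching by Ashlagi et al. (2019). The *host auction* works as follows.

1. Each truck independently becomes a *host* or a *guest*, with probability $1/2$ each.
2. Each host $j$ leaves without waiting and offers seats $(j,r)$, $r=2,\dots,\min\{L,n\}$. A guest $i<j$ values seat $(j,r)$ at
$$\beta_{i,(j,r)}=\gamma_r\sum_{e\in R_i\cap R_j}\ell_e-w_i(t_j-t_i).$$
3. Guests are assigned to seats by a maximum-weight matching, of weight $M$. Each host forms a platoon with its guests. Unmatched guests drive alone.
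4. The charges give guest $i$ the gain $y_i=M-M_{-i}$, where $M_{-i}$ is the maximum weight without $i$. Each host receives the rest of the net savings of its platoon.

**Theorem 6.** *On laminar routes and under Assumption 1, the host auction runs in polynomial time. It is truthful, individually rational and budget balanced for every outcome of step 1. Its expected gains are $1/4$-stable, and in particular its expected net savings are at least $W/4$.*

### 5.3 On the compromise between efficiency and stability

Any two of efficiency, truthfulness and constant-factor stability can thus be combined. All three cannot.

**Theorem 7.** *Let Assumption 1 hold, with $L\ge2$ and $g_2>0$, and let $0<\varepsilon\le3/4$. Consider truthful, individually rational mechanisms without deficit whose expected net savings are always at least $(1-\varepsilon)W$.*

*(a) On laminar routes, there is such a mechanism whose expected gains are $\varepsilon/3$-stable.*

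*(b) There are three trucks with identical routes for which no such mechanism guarantees $\alpha$-stable expected gains with $\alpha>4\varepsilon(1+\ln(2/\varepsilon))$. In particular, an efficient mechanism guarantees no $\alpha>0$.*

## 6 Application and Insights

We illustrate the main result with the Port of Rotterdam data of Bouchery et al. (2022). We take $L=3$ and their first cost function, so $g_2=0.246$ and $g_3=0.390$ euros per km. Trucks 1 and 2 start 43 km from the destination, and truck 3 starts 29 km from it. Their earliest arrival times are 0, 6 and 9 minutes. Trucks 1 and 2 have waiting rates of €20 and €30 per hour.

The net savings are
$$V(\{1,2\})=8.578,\quad V(\{1,3\})=4.134,\quad V(\{2,3\})=5.634,\quad V(\{1,2,3\})=10.254.$$
It is optimal to form a single platoon. Table 1 compares the waiting-rent mechanism with the textbook rule that pays each truck its marginal contribution $W-v(N\setminus\{i\})$.

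| | Truck 1 | Truck 2 | Truck 3 | Total |
|---|---|---|---|---|
| Marginal contribution | 4.620 | 6.120 | 1.676 | 12.416 |
| Bound $u_i$ from Lemma 1 | 6.099 | 4.155 | 0 | 10.254 |
| Rent $\rho_i$ | 4.620 | 1.676 | 0 | 6.296 |
| Gain in the waiting-rent mechanism | 4.620 | 1.676 | 3.958 | 10.254 |

*Table 1: Marginal contributions, rents and gains, in euros.*

The textbook rule needs a subsidy of €2.162. It pays trucks 2 and 3 for being available to earlier trucks, although this does not depend on their private information. The waiting-rent mechanism needs no subsidy.

**Observation 1.** *On a corridor that leads to a common destination, a platform that can verify ready times has no need for a nominal waiting penalty.*

Theorems 3 and 4 show that this conclusion does not carry over to motorways on which trucks both enter and leave.

## 7 Conclusions

Private waiting costs are no obstacle to optimal platooning among single-truck operators when routes are laminar, ready times are known and savings have diminishing returns. Under these conditions, the compromise that remains concerns stability. An efficient and truthful platform cannot promise coalitions any fixed share of their stand-alone savings, whereas a platform that gives up one of these two properties can.

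Three questions remain open. First, we have not determined the best stability factor with known costs, which lies between $1/2$ and $2/3$. Second, it would be useful to have a truthful polynomial-time mechanism that is nearly efficient for $L\ge3$. Third, our mechanisms do not cover private ready times or carriers that own several trucks.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) Let $i$ be a non-root. The sets $S_e$, $e\in B_i$, all contain $i$, so they are nested by laminarity. The smallest contains a truck later than $i$, hence $\pi(i)>i$. All of them contain $\pi(i)$, hence $B_i\subseteq R_i\cap R_{\pi(i)}$. The reverse inclusion follows from $\pi(i)>i$.

A segment $e$ lies in $B_i$ exactly when $i\in S_e$ and $i\ne\max S_e$. If $|S_e|\ge2$, it therefore contributes $\ell_e(|S_e|-1)s_{|S_e|}=\ell_eg_{|S_e|}$ to $\sum_i\kappa_i$. Otherwise it contributes nothing. This proves both identities.

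(b) Each truck has at most one outgoing link, and links lead to higher indices. The kept links thus form a forest. Each component contains exactly one truck outside $X$. That truck has the highest index in the component, so it does not wait. Components are subsets of $S$, so they are platoons and nobody waits longer than in $S$.

Fix $e$ with $k=|S_e|\ge2$, and let $h=|\{i\in X:e\in B_i\}|$. By (a), the links of these $h$ trucks have both ends in $S_e$. They contain no cycle, so the components divide $S_e$ into $m\le k-h$ non-empty parts, of sizes $k_1,\dots,k_m$. By monotonicity of $s$,
$$\sum_jg_{k_j}\ge s_k\sum_j(k_j-1)=s_k(k-m)\ge s_kh.$$
Summing over segments, the gross savings are at least $\sum_{i\in X}\kappa_i$. The waiting costs are at most $\sum_{i\in X}w_i(t_S-t_i)$. ∎

### A.2 Proofs of Lemma 2 and Theorem 1

*Rents.* Take an optimal schedule, a platoon $S$ in it and a truck $i\in S$. Replace $S$ by the partition associated with $i$. The gross savings fall by at most $\kappa_i$, truck $i$ no longer waits, and no truck waits longer. Hence
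$$\rho_i\le\kappa_i-w_i(t_S-t_i).$$
Summing over $i\in S$ gives $\sum_{i\in S}\rho_i\le V(S)$. Summing over platoons gives $\sum_{i\in N}\rho_i\le W$.

*Efficiency and budget balance.* Efficiency holds by construction. Since $D_n=0$, the charges sum to $\sum_if_1d_i-\sum_iw_i(D_i)-W$, computed from the reports. This equals the traveling cost of the chosen schedule.

*Truthfulness and individual rationality.* Let truck $i<n$ have true cost $w_i$ and report $w_i'$. Its gain is
$$w_i'(D_i)-w_i(D_i)+W-W^i,$$
where $W$ is computed from the reports. The first three terms equal the net savings of the chosen schedule, evaluated with $w_i$ and the reports of the others. The last term does not depend on $w_i'$. Reporting $w_i$ thus maximizes the gain, which is then $\rho_i\ge0$.

Truck $n$ waits in no schedule, so neither the schedule nor any charge depends on its report. Its gain is $W-\sum_{i<n}\rho_i\ge0$. This proves Lemma 2.

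For Theorem 1, fix a platoon $S$ and $i\in S$. Apply Lemma 1(b) with $X$ equal to the set of non-roots other than $i$. Truck $i$ does not wait, and the gross savings are at least $\sum_{j\in X}\kappa_j=G(S)-\kappa_i$. Since $\sum_i\kappa_i=G(S)$, every platoon is cheap to split. ∎

### A.3 Proof of Theorem 2

If $L=2$, we may take $b=c=g_2$. Put $\eta=b-c\ge0$. We first show that
$$\hat g_k=bk-c\lceil k/L\rceil-\eta\,\mathbf 1[k=1]. \tag{1}$$
This is clear for $k\le1$. For $L=2$, both sides equal $g_2\lfloor k/2\rfloor$. Now let $L\ge3$ and $k\ge2$. A subplatoon of size $j$ saves at most $bj-c$, and at least $\lceil k/L\rceil$ subplatoons are needed. The resulting bound is attained because $2\lceil k/L\rceil\le k$, so that $k$ can be divided into $\lceil k/L\rceil$ parts with sizes between $2$ and $L$.

Let $q_0=\lfloor b/c\rfloor\ge1$, with $q_0=\infty$ if $c=0$. For $k\ge2$,
$$\hat s_k:=\frac{\hat g_k}{k-1}=b+\frac{b-c\lceil k/L\rceil}{k-1}.$$
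For $k\le q_0L$, the numerator on the right is non-negative and non-increasing. Lemma 1 therefore applies, with savings $\hat g$, to any set of at most $q_0L$ trucks. As in A.2, such sets are cheap to split.

Let $|S|>q_0L$, and order $S$ by non-increasing route length. Each $S_e$ is an initial part of this order. Divide the order into a first block of $q_0L$ trucks followed by blocks of $L$ trucks, the last of which may be shorter.

Apply Lemma 1 to each block $T$ separately. All trucks use the final segment, so $T$ has a single root and its links form a tree. For a non-root $i\in T$, let $P_i$ be the component of $i$ after its link is deleted. For the root $i$, let $P_i=T$. In both cases $i$ is the latest truck of $P_i$. Splitting $S$ into $P_i$ and $S\setminus P_i$ therefore lets $i$ leave without waiting. The loss per unit of distance on $e$ is
$$\Delta_{i,e}=\hat g_{|S_e|}-\hat g_{|S_e\cap P_i|}-\hat g_{|S_e\setminus P_i|}.$$
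We show that, for every $e$,
$$\sum_{i\in S}\Delta_{i,e}\le\hat g_{|S_e|}. \tag{2}$$
Then $S$ is cheap to split with $\kappa_i=\sum_e\ell_e\Delta_{i,e}$, and Lemma 2 completes the proof.

*Case 1: $|S_e|$ is not of the form $qL+1$ with $q\ge q_0$.* Either only the first block meets $S_e$, or no block meets it in exactly one truck. By (1), $\hat g_{|S_e|}=\sum_T\hat g_{|T_e|}$. Since $\hat g$ is superadditive, every $i\in T$ satisfies
$$\Delta_{i,e}\le\hat g_{|T_e|}-\hat g_{|T_e\cap P_i|}-\hat g_{|T_e\setminus P_i|}.$$
By Lemma 1(b) applied to $T$, the right-hand side is at most $\hat s_{|T_e|}$ if $i\in T_e$ and $i\ne\max T_e$, and at most $0$ otherwise. Summing over $i\in T$ gives at most $\hat g_{|T_e|}$. Summing over blocks gives (2).

*Case 2: $k=|S_e|=qL+1$ with $q\ge q_0$.* Let $j=|S_e\cap P_i|$. If $j\in\{0,k\}$, then $\Delta_{i,e}=0$. Otherwise $\lceil j/L\rceil+\lceil(k-j)/L\rceil=q+1$. Since $k\ge3$, formula (1) gives
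$$\Delta_{i,e}=\eta\big(\mathbf 1[j=1]+\mathbf 1[k-j=1]\big)\le\eta.$$
We have $j>0$ only if the block of $i$ meets $S_e$, and these blocks contain at most $(q+1)L$ trucks. The left-hand side of (2) is thus at most $\eta(q+1)L$. On the other hand, $cq\ge c\lfloor b/c\rfloor>\eta$, so
$$\hat g_k=\eta(qL+1)+cq(L-1)\ge\eta(qL+1)+\eta(L-1)=\eta(q+1)L.$$
This proves (2). ∎

*Remark.* If $\eta=0$, formula (1) is additive over consecutive blocks of $L$ trucks on every segment. Any group can then be divided into platoons of at most $L$ trucks without losing savings or adding delay.

### A.4 Proofs of Lemma 3 and Theorem 3

A truck with rate $p'$ can report $p$. Truthfulness thus gives
$$U_i(p')\ge U_i(p)-(p'-p)D_i(p)\qquad\text{for all }p,p'\ge0.$$
Hence $U_i$ is convex with subgradient $-D_i$, which yields the integral formula. If the mechanism is efficient, the schedule chosen at $p$ is optimal at $p$ and feasible at $p'$. The same inequality then holds with $W$ in place of $U_i$, so $U_i-W$ is constant in $p$. There are finitely many schedules, so $W=W^i$ for large $p$. Individual rationality now gives $U_i-W\ge-W^i$. This proves Lemma 3.

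In Theorem 3, sufficiency follows from Theorem 1. Suppose that the routes are not laminar. Then there are segments $e,e'$ and trucks $h,i,j$ with
$$h\in N_e\cap N_{e'},\qquad i\in N_e\setminus N_{e'},\qquad j\in N_{e'}\setminus N_e.$$
Give $h,i,j$ the earliest times $0,1,2$ and zero waiting rates. Give the other trucks distinct negative earliest times, and rates so large that they do not wait in the schedules attaining $W$, $W^h$ and $W^i$. They then drive alone in these schedules.

For $A\subseteq\{h,i,j\}$, let $x_A$ be the total length of the segments used by the trucks of $A$ and by no other of the three. Then
$$W=\gamma(x_{hi}+x_{hj}+x_{ij}+2x_{hij}),$$
$$W^h=\gamma(x_{ij}+x_{hij}),\qquad W^i=\gamma\big(x_{hij}+\max\{x_{hi},x_{hj}\}\big).$$
Therefore
$$\rho_h+\rho_i-W=W-W^h-W^i=\gamma\min\{x_{hi},x_{hj}\}\ge\gamma\min\{\ell_e,\ell_{e'}\}>0.$$
By Lemma 3 and individual rationality, the gains sum to more than $W$. The mechanism runs a deficit. ∎

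### A.5 Proof of Theorem 4

The highway has $m$ segments with $\ell_eg_2=1$, followed by one segment with $\ell_eg_2=5m/3$. It carries the following trucks.

- A *long* truck uses every segment. Its earliest time is $0$ and its rate is $m$.
- For $r=1,\dots,m$, a *short* truck uses only segment $r$. Its earliest time is $1$, and its rate $p_r$ is independent and uniform on $[0,1]$.
- A *late* truck uses only the last segment. Its earliest time is $2$ and its rate is $0$.

The platoon of all trucks has net savings $\sum_r(1-p_r)-m/3$. Hence $\mathbb E[W]\ge m/6$.

Consider a truthful, individually rational mechanism without deficit. Let $Y$ be the net savings of its schedule, and let $D_r\in\{0,1\}$ be the delay of short truck $r$. Let $A$ be the event that the long and late trucks are in the same platoon.

Outside $A$ we have $Y\le0$. Indeed, all savings involve the long truck, and waiting until time $1$ costs it $m$ while saving at most $m$. On $A$ we have
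$$Y=\sum_rD_r(1-p_r)-m/3\le2m/3.$$

By Lemma 3 and individual rationality, $U_r(p)\ge\int_p^1D_r(\zeta)\,d\zeta$, with the other rates fixed and $D_r$ averaged over any randomization. Averaging over all rates gives $\mathbb E[U_r]\ge\mathbb E[p_rD_r]$. All gains are non-negative and there is no deficit, so $\mathbb E[Y]\ge\sum_r\mathbb E[p_rD_r]$. With $Z=\sum_r\max\{1-2p_r,0\}$, we obtain
$$0\le\mathbb E\Big[Y-\sum_rp_rD_r\Big]\le\mathbb E\big[\mathbf 1_A\,(Z-m/3)\big].$$
The variable $Z$ has mean $m/4$ and variance at most $m/4$. By the Cauchy–Schwarz inequality,
$$\frac m{12}\Pr(A)\le\mathbb E\big[\mathbf 1_A\,(Z-m/4)\big]\le\sqrt{\Pr(A)\,m/4}.$$
Thus $\Pr(A)\le36/m$, and $\mathbb E[Y]\le24\le(144/m)\,\mathbb E[W]$. ∎

### A.6 Proof of Theorem 5

Write $y(S)=\sum_{i\in S}y_i$. Consider the following dual linear programs, in which $S$ ranges over platoons:
$$\max\Big\{\sum_S\lambda_SV(S):\ \sum_{S\ni i}\lambda_S\le1\ \ \forall i,\ \lambda\ge0\Big\}=\min\big\{y(N):\ y(S)\ge V(S)\ \ \forall S,\ y\ge0\big\}.$$

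*Solving the programs.* To separate the constraints on $y$, it suffices to solve the following problem for each $\tau\in\{t_1,\dots,t_n\}$: maximize
$$G(S)-\sum_{i\in S}\big(y_i+w_i(\tau-t_i)\big)$$
over platoons with $t_S\le\tau$. This expression is at most $V(S)-y(S)$, with equality when $\tau=t_S$.

The non-empty sets $N_e$, the singletons and $N$ form a laminar family of at most $2n$ sets. We process it from the bottom up. For each set $Q$ and each $k$, we store the best value of a $k$-truck subset of $Q$, counting only the segments with $N_e\subseteq Q$. The tables of the children of $Q$ are combined by adding cardinalities. Each segment with $N_e=Q$ then adds $\ell_eg_k$ and excludes $k>L$.

Separation thus takes polynomial time. By the equivalence of separation and optimization (Grötschel et al., 1988, Chapter 6), we can compute in polynomial time an optimal $y$ and an optimal $\lambda$ with polynomially many non-zero entries.

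*Rounding.* Draw the platoons in the support of $\lambda$ without replacement, with probabilities proportional to $\lambda_S$. Assign each truck to the first drawn platoon that contains it. A link of $S$ *survives* if both its ends are assigned to $S$. This happens exactly when $S$ is drawn first among the platoons that contain at least one of the two ends. These platoons have total weight $\Lambda\le2$, so the link survives with probability $\lambda_S/\Lambda\ge\lambda_S/2$.

In each $S$, keep the surviving links whose value $u_i$ is positive, and apply Lemma 1(b). Components with at least two trucks contain only trucks assigned to $S$, so those arising from different platoons are disjoint. Let all remaining trucks drive alone. The resulting schedule has net savings at least $\Phi$, the total value of the kept links.

Roots have $u_i\le0$, so by Lemma 1(a) the positive link values of $S$ sum to at least $V(S)$. Hence
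$$\mathbb E[\Phi]\ge\tfrac12\sum_S\lambda_SV(S)=\tfrac12y(N).$$

The draws can be made deterministically. After any sequence of draws, a link with both ends unassigned still survives with probability $\lambda_S/\Lambda$, and the fate of every other link is known. We can therefore compute the conditional expectation of $\Phi$ and always choose a next platoon that does not decrease it. This gives a schedule with net savings $Y\ge y(N)/2$.

*Allocation.* Put
$$x_i=\frac{y_i}2+\frac{Y-y(N)/2}{n}.$$
These gains sum to $Y$. Summing the dual constraints over an optimal partition of $C$ gives $y(C)\ge v(C)$, so $x(C)\ge v(C)/2$. For an optimal schedule, replace $Y$ by $W\ge Y$.

Finally, take three identical trucks with $L=2$ and $g_2>0$. Each pair can save $W>0$. Adding the three constraints for pairs gives $2W\ge3\alpha W$, so $\alpha\le2/3$. ∎

### A.7 Proof of Theorem 6

We use the following theorem of Leonard (1983) on assignment problems. With $y_i=M-M_{-i}$, there are seat prices $z_\sigma\ge0$ such that $y_i+z_\sigma\ge\beta_{i,\sigma}$ for all allowed pairs and $\sum_iy_i+\sum_\sigma z_\sigma=M$. By complementary slackness, equality holds on matched pairs, unsold seats have price zero, and unmatched guests have $y_i=0$.

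Fix the hosts. The mechanism solves at most $n+1$ assignment problems and is budget balanced by construction. Hosts do not wait and their reports are not used. The true gain of guest $i$ is the weight of the chosen matching, evaluated with its true $w_i$, minus $M_{-i}$. Truthful reporting maximizes this gain and makes it equal to $y_i\ge0$.

Suppose that $m$ guests of host $j$ use a segment of $R_j$. The platoon saves $g_{m+1}=\gamma_2+\dots+\gamma_{m+1}$ per unit of distance there. By Assumption 1, this is at least the sum of $\gamma_r$ over the distinct seats of these guests. Savings on other segments are non-negative. The net savings of the platoon are therefore at least the sum of its matched values $\beta$. Hence host $j$ gains at least $\sum_rz_{(j,r)}\ge0$.

For stability, fix any platoon $S$, with the links of Lemma 1. For a host $j\in S$, let $K_j$ be the set of guests $i\in S$ with $\pi(i)=j$. The sets $K_j\cap S_e$, $e\in R_j$, are nested and cover $K_j$. Thus $|K_j|\le\min\{L,n\}-1$, and we can order $K_j$ so that each of these sets is an initial part.

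Associate the $h$-th truck of $K_j$ with seat $(j,h+1)$, and call the seat of truck $i$ $\sigma(i)$. Consider $e\in R_j$ with $m=|K_j\cap S_e|\ge1$. The coefficients $\gamma_r$ of the corresponding $m$ seats sum to $g_{m+1}\ge m\,s_{|S_e|}$. Using $B_i=R_i\cap R_j$ and $t_j\le t_S$, we get
$$\sum_{i\in K_j}y_i+\sum_rz_{(j,r)}\ \ge\ \sum_{i\in K_j}\beta_{i,\sigma(i)}\ \ge\ \sum_{i\in K_j}u_i.$$
The sets $K_j$ are disjoint and all gains are non-negative. The total gain of $S$ is therefore at least the sum of $u_i$ over the non-roots $i$ such that $i$ is a guest and $\pi(i)$ is a host. Each non-root has this property with probability $1/4$, and roots have $u_i\le0$. The expected gain of $S$ is thus at least $V(S)/4$. Summing over an optimal partition of $C$ completes the proof. ∎

### A.8 Proof of Theorem 7

(a) Run the host auction with probability $4\varepsilon/3$, and the waiting-rent mechanism otherwise. The expected net savings are at least $(1-4\varepsilon/3)W+(\varepsilon/3)W=(1-\varepsilon)W$. All gains are non-negative, so each coalition $C$ expects at least $(\varepsilon/3)\,v(C)$.

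(b) Take a common route of length $3/g_2$, earliest times $0,1,2$, and linear rates $p_1,p_2\in[2,3]$. We have
$$V(\{1,2\})=3-p_1,\qquad V(\{2,3\})=3-p_2,\qquad V(\{1,3\})=3-2p_1<0.$$
If $L\ge3$, Assumption 1 gives $V(\{1,2,3\})\le6-2p_1-p_2\le0$. Hence
$$W(p)=\max\{3-p_1,\,3-p_2\}\le1.$$
The expected net savings of the mechanism at $p$ are at least $W(p)-\varepsilon$. Let $p'$ differ from $p$ only in coordinate $i$. Evaluating the same schedule at $p'$ gives
$$W(p')\ge W(p)-\varepsilon-(p_i'-p_i)D_i(p). \tag{3}$$
All delays lie in $[0,2]$. Put
$$\delta=\int_0^1\min\{2,\varepsilon/\zeta\}\,d\zeta=\varepsilon\big(1+\ln(2/\varepsilon)\big),$$
and let $\{i,j\}=\{1,2\}$.

First fix $p_j=3$, and apply (3) with $p_i=3-\zeta$ and $p_i'=3$. This gives $D_i\ge1-\min\{2,\varepsilon/\zeta\}$. By Lemma 3 and individual rationality, $U_i\ge1-\delta$ at $(p_i,p_j)=(2,3)$. The gains are non-negative and sum to at most $1$, so $U_j\le\delta$ at that profile.

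Next fix $p_i=2$, and apply (3) in coordinate $j$ with $p_j=2+\zeta$ and $p_j'=2$. Both profiles have $W=1$, so $D_j\le\min\{2,\varepsilon/\zeta\}$. By Lemma 3, $U_j\le2\delta$ at $(2,2)$.

This holds for both $j=1$ and $j=2$. At $(2,2)$, the coalition $\{1,2\}$ therefore gains at most $4\delta$, while $v(\{1,2\})=1$. Hence $\alpha\le4\delta$. An efficient mechanism satisfies the hypothesis for every $\varepsilon>0$, and $\delta\to0$ as $\varepsilon\to0$. ∎
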